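# On the existence of consistent estimators for self-exciting counting process systems

Claude

*Autonomous unpublished manuscript*

We consider $d$ counting processes with intensity vector $\mu+Cx_t$, where $x$ is the state of a known positive linear filter, stable and controllable, that is driven by the counts. The vector $\mu>0$ and the matrix $C\ge0$ are unknown. The closed loop is assumed irreducible, but it need not be stable. An on-line estimator of $C$ is shown to converge almost surely for all such parameters. Its limit is $C$, unless the closed loop has growth rate $\gamma>0$ and an eigenvalue of geometric multiplicity at least two with real part greater than $\gamma/2$. In that case the limit is a random "mirror image" of $C$. The main result is that an open set of matrices $C$ admits a consistent estimator, on-line or not, if and only if no two of its elements have a mirror image in common. For Hawkes processes with known exponential decay rates and arbitrary positive interactions, a consistent estimator exists if and only if $d\le2$, although different matrices always give mutually singular laws.

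2020 MATHEMATICS SUBJECT CLASSIFICATION: 60G55, 62M05, 62F12, 93E12.

KEY WORDS & PHRASES: counting process, Hawkes process, recursive estimation, identifiability, Riccati equation.

## 1. Introduction

In models for epidemics, earthquakes and neural activity, past events raise the rate of future events. The intensity is then often a linear combination, with unknown coefficients, of filtered versions of the observed counts [6]. One wants to recover these coefficients from a single long record.

Spreij [16] gave an on-line algorithm for intensities that are linear in the parameter. His convergence proof requires the normalized Gram matrix of the regressors to have a positive definite limit, and his closing remarks raise the question of what can be identified without such a condition. Further algorithms are given in [17]. For off-line methods see [13] on stationary processes and [15] on least squares. If the self-excitation makes the counts grow exponentially, then Spreij's condition fails, and so does the much weaker condition of Lai and Wei [9].

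We settle the question for open sets of interaction matrices, when the regressors are the state of a known finite-dimensional positive filter and the closed loop is irreducible. We compute the almost sure limit of a weighted form of Spreij's algorithm for every parameter value. We then prove that if this limit does not determine the interaction matrix, no consistent estimator exists. This already happens for three processes with exponential kernels. For four processes, no test can consistently decide whether one given process directly excites another.

The closest earlier work concerns autoregressions. Least squares is consistent for all scalar autoregressions [10], and for controllable Ornstein–Uhlenbeck processes whose unstable eigenvalues are distinct [2]. Nielsen [12] found that it is inconsistent for vector autoregressions with an explosive root of geometric multiplicity greater than one. For that discrete time problem Phillips and Magdalinos [14] gave a consistent instrumental variable procedure. In our setting no such repair is possible in general.

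The role of half the growth rate is familiar from branching processes [1]. The oldest relative of our negative result is the confusion of true and apparent contagion [4]: a Pólya urn is a mixture of sequences of independent draws. That pairwise singular laws need not be simultaneously distinguishable is known from [11], and lower bounds for regression under feedback appear in [8].

Section 2 contains the model and some tools. Section 3 introduces the algorithm and the mirror images, and section 4 proves convergence. Section 5 contains the main theorem and examples.

## 2. Preliminary results

**2.1 The model.** Let $n=(n^1,\dots,n^d)^T$ be counting processes without common jumps, with $n_0=0$, defined on the canonical path space with its natural filtration $\{\mathcal F_t\}$. We are given a $k\times k$ matrix $G$ with nonnegative off-diagonal entries and eigenvalues in the open left half plane, and a nonnegative $k\times d$ matrix $B$. The pair $(G,B)$ is assumed controllable. Under the law $\mathbb P_{\mu,C}$,

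$$dx_t=Gx_t\,dt+B\,dn_t,\quad x_0=0,\qquad dn_t=\lambda_t\,dt+dm_t,\quad \lambda_t=\mu+Cx_{t-},\tag{2.1}$$

where $m$ is a local martingale. So $n$ is a Hawkes process with kernel $Ce^{Gt}B$. With the closed loop matrix $F=G+BC$ we have

$$dx_t=(Fx_t+B\mu)\,dt+B\,dm_t.\tag{2.2}$$

Throughout, $\mu\in(0,\infty)^d$, and $C$ belongs to the set $\mathcal C$ of nonnegative $d\times k$ matrices without a zero row for which $F$ is irreducible.

Feedback preserves controllability, so $(F,B)$ is controllable. By the Perron–Frobenius theorem $e^{Ft}$ has positive entries for $t>0$, and $F$ has a simple real eigenvalue $\gamma$ that exceeds the real parts of all the others. Its left and right eigenvectors are positive, and no other eigenvalue has a positive eigenvector. Let $Fv=\gamma v$ and $\mathbf 1^Tv=1$, and put

$$\Lambda=\operatorname{diag}(Cv),\qquad \Sigma=B\Lambda B^T,\qquad A=F-\tfrac\gamma2I.$$

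The diagonal entries $\Lambda_i$ are positive. On $\mathcal F_t$ the law $\mathbb P_{\mu,C}$ is equivalent to that of independent standard Poisson processes, with density [3]

$$L_t(C)=\exp\sum_i\Big[\int_0^t\log\lambda^i_s\,dn^i_s-\int_0^t(\lambda^i_s-1)\,ds\Big].\tag{2.3}$$

**2.2 Moment bounds.** We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The letters $c,K,\epsilon$ denote positive constants, and $\kappa$ a finite random variable that does not depend on time. All may change from line to line. The symbol $O(\cdot)$ refers to almost sure bounds with a random constant.

Put $q_t=1+\mathbf 1^Tx_t$, so that $\lambda^i_t\le Kq_{t-}$. For $t\le s\le t+1$ we have $q_s\le K(q_t+\mathbf 1^T(n_s-n_t))$. Comparison with a linear birth process excludes explosion. Together with Burkholder's inequality it gives, for deterministic $h$,

$$\mathbb E_t\sup_{t\le s\le t+1}q_s^2\le Kq_t^2,\qquad \mathbb E_t\Big|\int_t^{t+1}h_s\,dm_s\Big|^4\le K\sup|h|^4\,q_t^2.\tag{2.4}$$

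Variation of constants in (2.2) gives

$$\mathbb E_t\lambda^i_{t+s}\ge\mu_i+(Ce^{Fs}x_t)_i\ge c(s)q_t,\tag{2.5}$$

with $c(\cdot)$ continuous and positive on $(0,\infty)$. Since $|e^{Fs}|\le Ke^{\gamma s}$, the same formula and the martingale isometry give, for $\gamma>0$,

$$\mathbb E_tq_{t+s}\le Ke^{\gamma s}q_t,\qquad \mathbb E_tq_{t+s}^2\le Ke^{2\gamma s}q_t^2.\tag{2.6}$$

For $\gamma\le0$ we get $\mathbb Eq_t\le K(1+t)$. In that case $q_t=O(t^3)$, by (2.4) and the Borel–Cantelli lemma.

**2.3 A Riccati equation.** In this paragraph $A$ is any matrix with $(A,B)$ controllable. We denote by $\mathrm{Ric}(A)$ the equation

$$A^TD+DA=D\Sigma D,\qquad D=D^T.$$

The kernel of any solution is $A$-invariant. Expanding the products shows that, if $D$ solves $\mathrm{Ric}(A)$, then

$$D'\text{ solves }\mathrm{Ric}(A-\Sigma D)\iff D+D'\text{ solves }\mathrm{Ric}(A).\tag{2.7}$$

Let $N$ be an $A$-invariant subspace such that the map induced on $\mathbb R^k/N$ has all its eigenvalues in the open right half plane. Let the rows of $T$ be an orthonormal basis of $N^\perp$, so that $TA=A_NT$ with $A_N=TAT^T$. The equation

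$$A_NS+SA_N^T=T\Sigma T^T\tag{2.8}$$

has a unique solution $S$, which is positive definite by controllability. Put $D_N=T^TS^{-1}T$, and $D_N=0$ if $N=\mathbb R^k$. This matrix depends continuously on $N$. The following facts are classical; compare [18].

**Lemma.** *The matrix $D_N$ is the only solution of $\mathrm{Ric}(A)$ with kernel $N$, and $\operatorname{tr}\Sigma D_N=2\operatorname{tr}A_N$. The matrix $A-\Sigma D_N$ agrees with $A$ on $N$, and its eigenvalues on $\mathbb R^k/N$ are those of $-A_N$.*

*Proof.* A symmetric matrix with kernel $N$ has the form $T^TS^{-1}T$ with $S$ symmetric and invertible. It solves $\mathrm{Ric}(A)$ exactly when $S$ solves (2.8). Multiplying (2.8) by $S^{-1}$ gives the trace formula and the identity $T(A-\Sigma D_N)=-SA_N^TS^{-1}T$. ∎

**2.4 Cyclic subspaces.** Let $Z(w)=\operatorname{span}\{w,Aw,A^2w,\dots\}$. A vector $w$ in an invariant subspace $U$ is called *maximal* in $U$ if $A$ has the same minimal polynomial on $Z(w)$ as on $U$. Maximal vectors exist, and if $w$ is maximal then $Z(w)$ has an invariant complement in $U$ [5, Ch. VII].

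## 3. The algorithm and a derivation of its limit

**3.1 Algorithm.** Let $\phi_t=(1,x_t^T)^T$. Choose any $\hat p^i_0\in\mathbb R^{k+1}$ and any symmetric positive definite $R_0$, and solve

$$d\hat p^i_t=R_t\phi_{t-}q_{t-}^{-1}\,(dn^i_t-\phi_t^T\hat p^i_t\,dt),\qquad dR_t=-R_t\phi_t\phi_t^TR_t\,q_t^{-1}\,dt.\tag{3.1}$$

The last $k$ components of $\hat p^i_t$ form row $i$ of the estimate $\hat C_t$.

This is the algorithm of [16] with the weight $1/q$ inserted. Put $V_t=R_t^{-1}=V_0+\int_0^t\phi_s\phi_s^Tq_s^{-1}ds$. For every vector $p$ the product rule gives

$$V_t(\hat p^i_t-p)=V_0(\hat p^i_0-p)+\int_0^t\phi_{s-}q_{s-}^{-1}\,(dn^i_s-\phi_s^Tp\,ds).\tag{3.2}$$

All integrals in this paper over bounded intervals are pathwise Stieltjes integrals. So $p$ may depend on the whole path.

**3.2.** The following analogy motivates the next definition and is not used in the proofs. For $\gamma>0$ the process $e^{-\gamma t/2}x_t$ resembles a Gaussian linear system with drift matrix $A$. Consider the planar system $dy=ay\,dt+d\beta$, with $y_0=0$, $a>0$ and $\beta$ a Brownian motion. For a unit vector $e$, replace the drift matrix $aI$ by $aI-2aee^T$. By Itô's formula the likelihood ratio is

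$$\exp\big(at-a(e^Ty_t)^2\big).$$

Since $|y_t|$ grows like $e^{at}$, this ratio is of order $e^{at}$ on an arc of directions of length about $e^{-at}$. Its average over $e$ therefore does not tend to zero. A system with two equally unstable directions thus looks like a system with one unstable and one stable direction, oriented at random.

**3.3 Mirror images.** Let $\gamma>0$. Let $E_+,E_0,E_-$ be the spectral subspaces of $A$ for the eigenvalues with positive, zero and negative real part, with projections $\Pi_+,\Pi_0,\Pi_-$. For $w$ maximal in $E_+$, define the *mirror image*

$$C(w)=C-\Lambda B^TD_N,\qquad N=Z(w)+E_0+E_-.\tag{3.3}$$

It need not be nonnegative. Let $\mathcal M(C)$ be the set of all mirror images of $C$. For $\gamma\le0$ put $\mathcal M(C)=\{C\}$.

Call $C$ *regular* if $\gamma\le0$, or if every eigenvalue of $F$ with real part greater than $\gamma/2$ has geometric multiplicity one. For $\gamma>0$ this means that $Z(w)=E_+$ for maximal $w$. Lemma 2.3 has the following consequences.

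(i) If $C$ is regular, then $\mathcal M(C)=\{C\}$. Otherwise $\operatorname{tr}\Sigma D_N>0$, and so $C\notin\mathcal M(C)$.

(ii) The matrix $G+BC(w)$ agrees with $F$ on $N$, while each eigenvalue $\sigma$ of $F$ on $\mathbb R^k/N$ is replaced by $\gamma-\sigma$. Since $\gamma$ is simple, $v\in Z(w)$. So $\gamma$ remains the simple dominant eigenvalue, and $C(w)v=Cv$. Hence $C(w)$ determines $\gamma$, $v$ and $\Lambda$.

(iii) The subspaces $E_+$ and $E_0$ belonging to $C(w)$ are $Z(w)$ and $E_0$. In particular, a mirror image that lies in $\mathcal C$ is regular.

## 4. Convergence proof

The first lemma is the Lyapunov argument of [9] and [16].

**4.1 Lemma.** *Let $H$ be a locally bounded predictable vector process such that $\int_0^t|H|^2\lambda^ids$ grows at most polynomially, a.s. Then a.s., for all $t\ge2$ and all vectors $b$,*

$$\Big|\int_0^tb^TH\,dm^i\Big|\le\kappa\log t\,\Big(|b|^2+\int_0^t(b^TH)^2\lambda^i\,ds\Big)^{1/2}.$$

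*Proof.* Put $M=\int H\,dm^i$, $Q=I+\int HH^T\lambda^ids$, $\ell=1+\log\det Q$ and $X=M^TQ^{-1}M$. Then $d\ell=H^TQ^{-1}H\lambda^idt$ and

$$dX=-(M^TQ^{-1}H)^2\lambda^idt+2M_-^TQ^{-1}H\,dm^i+H^TQ^{-1}H\,dn^i.$$

So $X/\ell^2+1/\ell$ is a nonnegative local supermartingale, and hence is a.s. bounded. Now use $\ell_t=O(\log t)$ and $(b^TM)^2\le X\,b^TQb$. ∎

**4.2 Lemma.** *Almost surely, for all $t\ge0$ and all $b=(b_0,\bar b)\in\mathbb R\times\mathbb R^k$,*

$$|b|^2+t|\bar b|^2\le\kappa\,b^TV_tb.\tag{4.1}$$

*Moreover, $\mathbb P_{\mu,C}$ and $\mathbb P_{\mu',C'}$ are mutually singular whenever $C\neq C'$.*

*Proof.* Choose a continuous $\psi$ on $[0,1]$ with $\int\psi^2=1$ that is orthogonal to the constants and to the entries of $e^{Fs}$ and $\int_0^se^{Fr}dr$. Put $\Psi(r)=\int_r^1\psi(s)e^{F(s-r)}ds$. By (2.2),

$$\int_0^1\psi(s)\,b^T\phi_{j+s}\,ds=\bar b^Tz_j,\qquad z_j=\int_j^{j+1}\Psi(r-j)B\,dm_r.$$

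With $q_j^*=\sup_{[j,j+1]}q$, this gives $\int_j^{j+1}(b^T\phi)^2q^{-1}ds\ge(\bar b^Tz_j)^2/q_j^*$.

We have $\Psi(0)=\Psi(1)=0$ and $\Psi'=-\psi I-\Psi F$. Therefore

$$\int_0^1e^{\sigma r}\Psi(r)\,dr=(\sigma I-F)^{-1}\int_0^1e^{\sigma r}\psi(r)\,dr.$$

So $a^T\Psi B\equiv0$ implies $a^T(\sigma I-F)^{-1}B\equiv0$, and then $a=0$ by controllability. With (2.5) it follows that $\mathbb E_j(a^Tz_j)^2\ge cq_j$ for unit vectors $a$. By (2.4), $\mathbb E_j[(a^Tz_j)^2q_j^*]\le Kq_j^2$. The Cauchy–Schwarz inequality now yields $\mathbb E_j[z_jz_j^T/q_j^*]\ge cI$.

The matrices $z_jz_j^T/q_j^*$ have bounded second moments, by (2.4). The strong law for martingale differences shows that their sum over $j<J$ is at least $cJI$ for large $J$. Together with $V_t\ge V_0$ this proves (4.1).

Let $\lambda'$ and $L'$ belong to $(\mu',C')$. Under $\mathbb P_{\mu,C}$ the process

$$(L'_t/L_t)^{1/2}\exp\Big(\tfrac12\sum_i\int_0^t\big(\sqrt{\lambda'^i}-\sqrt{\lambda^i}\big)^2ds\Big)$$

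is a nonnegative local martingale, so it is a.s. bounded. The integrand is at least $c(\lambda'^i-\lambda^i)^2/q$. By (4.1) the exponent tends to infinity. Hence $L'_t/L_t\to0$, which proves singularity. ∎

**4.3.** In 4.3 and 4.4 we assume $\gamma>0$. Put $y_t=e^{-\gamma t/2}x_t$ and $d\bar m_t=e^{-\gamma t/2}dm_t$. Then

$$dy_t=Ay_t\,dt+B(e^{-\gamma t/2}\mu\,dt+d\bar m_t).\tag{4.2}$$

We have $|e^{-Fs}\Pi_+|\le Ke^{-(\gamma/2+\epsilon)s}$. So by (2.6) and martingale convergence, $\zeta=\lim e^{-Ft}\Pi_+x_t$ exists a.s., and

$$e^{Ft}\zeta=\Pi_+x_t+\int_t^\infty e^{-F(s-t)}\Pi_+B(\mu\,ds+dm_s).\tag{4.3}$$

Applying (2.4), (2.6) and Minkowski's inequality over unit intervals gives

$$\mathbb E_t|e^{Ft}\zeta-\Pi_+x_t|^4\le Kq_t^2.\tag{4.4}$$

Multiplying the limit that defines $\zeta$ by the positive left eigenvector of $F$ shows that $q_t=O(e^{\gamma t})$.

The next lemma allows part of an integrand to depend on the future.

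**Lemma.** *Let $\mathcal E$ be a finite-dimensional space of continuous functions on $[0,1]$. Let $H$ be locally bounded and predictable, with $\sup_{(j,j+1]}|H|=O(h_j)$ for deterministic $h_j>0$. Then a.s., for all integers $j\ge0$, all $t\in[j,j+1]$ and all $e\in\mathcal E$,*

$$\Big|\int_j^te(s-j)H_s\,d\bar m^i_s\Big|\le\kappa\,h_j\log(j+2)\max|e|.$$

*Proof.* Expand $e$ in a basis and absorb each basis function into $H$. This reduces the claim to $e=1$. Let $\tilde H_s$ be $e^{-\gamma s/2}H_s/h_j$ truncated to $[-1,1]$. Since $\exp(z)-1-z\le z^2$ on that interval, both processes

$$\exp\Big(\pm\int_j^t\tilde H\,dm^i-\int_j^t\tilde H^2\lambda^ids\Big)$$

are supermartingales. By the maximal inequality and Borel–Cantelli, they stay below $j^2$ on $[j,j+1]$ for all large $j$. For large $j$ the truncation is inactive, and $\int_j^{j+1}\tilde H^2\lambda^ids=O(1)$. ∎

**4.4 Lemma.** *Put $u_t=\Pi_+y_t-e^{At}\zeta$ and $r_t=u_t+\Pi_-y_t$, so that $y_t=e^{At}\zeta+\Pi_0y_t+r_t$. For $j<t\le j+1$ put $\xi_t=y_t-e^{A(t-j)}y_j$. Then:*

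*(a) $\zeta$ is a.s. maximal in $E_+$.*

*(b) $\xi_t$, $u_t$ and $r_t$ are $O(\log t)$, $\Pi_0y_t=O(t^{k+1})$, and $\sup_t\mathbb E|r_t|^2<\infty$.*

*(c) There is a random variable $W>0$ such that*

$$e^{-\gamma t}x_t=Wv+O(e^{-\epsilon t}),\qquad \int_0^te^{-\gamma s}dn^i_s=W\Lambda_it+O(1).$$

*Proof.* (a) Let $a\ne0$ be a complex row vector with $aF=\sigma a$ and $\operatorname{Re}\sigma>\gamma/2$. Controllability gives $aB\ne0$. Put $X=e^{\sigma j}a\zeta$. By (4.3), (2.5) and (4.4),

$$\mathbb E_j|X|^2\ge|\mathbb E_jX|^2+cq_j,\qquad \mathbb E_j|X|^4\le K(|\mathbb E_jX|^4+q_j^2).$$

Hence $\mathbb P(a\zeta\ne0\mid\mathcal F_j)\ge(\mathbb E_j|X|^2)^2/\mathbb E_j|X|^4\ge c$ for all $j$. Lévy's zero-one law gives $a\zeta\neq0$ a.s.

Let $\chi$ be the minimal polynomial of $F$ on $E_+$, and put $\chi_\sigma(z)=\chi(z)/(z-\sigma)$ for each root $\sigma$. A nonzero row of $\chi_\sigma(F)\Pi_+$ is a vector $a$ as above. So $\chi_\sigma(F)\zeta\ne0$ for every root, which proves (a).

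(b) The bound for $\xi$ follows from (4.2) and lemma 4.3. Now solve (4.2) over unit intervals, forwards on $E_-$ and $E_0$, and backwards by (4.3) on $E_+$. On $E_-$ and $E_+$ the contributions have geometrically decreasing weights. On $E_0$ the weights are $O(t^{k-1})$. This gives the pathwise bounds. The moment bound follows from the isometry and $\mathbb E\lambda^i_s\le Ke^{\gamma s}$.

(c) Let $Wv$ be the component of $\zeta$ for the eigenvalue $\gamma$. The first formula follows from (b). It implies $W\ge0$, and $W\ne0$ by (a). For the second formula, write the integral as $\int e^{-\gamma s}\lambda^ids+\int e^{-\gamma s/2}d\bar m^i$ and use lemma 4.3. ∎

**4.5 Theorem.** *Consider the model 2.1, with any $\mu\in(0,\infty)^d$ and $C\in\mathcal C$. Put $C^\sharp=C(\zeta)$ if $\gamma>0$, and $C^\sharp=C$ otherwise. Then*

$$\hat C_t=C^\sharp+O(t^{-1/2}\log^2t)\quad\text{a.s.}$$

*So the limit equals $C$ a.s. if $C$ is regular, and differs from $C$ a.s. if it is not.*

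*Proof.* Fix $i$ and $t\ge2$. Let $p$ consist of $\mu_i$ followed by row $i$ of $C^\sharp$. Put $b=(b_0,\bar b)=\hat p^i_t-p$ and $\theta=(b^TV_tb)^{1/2}$. By (4.1) it suffices to prove

$$\theta^2\le\kappa\,\theta\log^2t.\tag{4.5}$$

For $\gamma\le0$ this follows from (3.2) and lemma 4.1 with $H=\phi_-/q_-$, because $\lambda^i\le Kq_-$ and $q_t=O(t^3)$.

Let $\gamma>0$. Take $N$ as in (3.3) with $w=\zeta$, and $T,S$ as in 2.3. Let $e_i$ be the $i$-th unit vector, and put

$$\rho_s=e^{\gamma s}/q_{s-}=W^{-1}+O(e^{-\epsilon s}),\qquad f_s=e^{-\gamma s/2}b^T\phi_s,\qquad d\nu_s=d\bar m^i_s+u_s^TD_NB\Lambda e_i\,ds.$$

Write $\|\cdot\|$ for the norm of $L^2[0,t]$. Since $D_Ny=D_Nu$, (3.2) and (4.1) give

$$\theta^2\le\kappa\theta+\Big|\int_0^t\rho f_-\,d\nu\Big|,\qquad \|f\|+|b|+t^{1/2}|\bar b|\le\kappa\theta.$$

We split $f$ into the three terms

$$f^1_s=\bar b^Te^{As}\zeta,\qquad f^2_s=b_0e^{-\gamma s/2}+\bar b^T(I-\Pi_+)y_s,\qquad f^3_s=\bar b^Tu_s,$$

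and show that each contributes at most $\kappa\theta\log^2t$ to the integral.

*The term $f^1$.* Let $j=\lfloor t\rfloor-1$. For $0\le s\le1$,

$$f_{j+s}=f^1_{j+s}+\bar b^T(I-\Pi_+)e^{As}y_j+O(|b|\log t).$$

As functions of $s$, the first two terms lie in two fixed finite-dimensional spaces of exponential polynomials. These spaces have no exponent in common, so they intersect trivially. Hence the norm of $f^1$ in $L^2[j,j+1]$ is at most $\kappa\theta\log t$. All exponents of $f^1$ have positive real part, and therefore

$$|f^1_s|\le\kappa\,\theta\,e^{-\epsilon(t-s)}\log t\qquad(0\le s\le t+1).\tag{4.6}$$

Lemmas 4.3 and 4.4(b) now bound the contribution of $f^1$ as required.

We note two further consequences. By the triangle inequality, $\|f^2\|\le\kappa\theta\log t$. Also, the vectors $e^{As}\zeta$ with $0\le s\le1$ span $Z(\zeta)$, so

$$|\bar b^Tz|\le\kappa\,\theta\,e^{-\epsilon t}|z|\log t\qquad(z\in Z(\zeta)).\tag{4.7}$$

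*The term $f^2$.* For a real process $a$ of finite variation put $h_s=\int_0^se^{-A(s-r)}\Pi_+\,da_r$. The process $u$ satisfies (4.2) with $\Pi_+B$ in place of $B$, and $h$ commutes with $A$. The product rule gives

$$\int_0^tu_-\,da=h_tu_t-\int_0^th_-B(e^{-\gamma s/2}\mu\,ds+d\bar m)-\sum_{s\le t}\Delta a_s\,\Pi_+B\,\Delta\bar m_s.\tag{4.8}$$

Take $da=\rho f^2ds$. By Young's inequality, $\|h\|+\sup_{s\le t}|h_s|\le\kappa\|f^2\|$. Both $\rho f^2_-$ and the entries of $h$ have the form $b^TH$, where $H$ is predictable, polynomially bounded, and does not depend on $b$ or $t$. Since $e^{-\gamma s}\lambda_s$ is bounded, lemma 4.1 and (4.8) give

$$\Big|\int_0^t\rho f^2_-\,d\bar m^i\Big|+\Big|\int_0^t\rho f^2u\,ds\Big|\le\kappa(|b|+\|f^2\|)\log t\le\kappa\theta\log^2t.$$

*The term $f^3$.* Write $\approx$ for equality up to $O(t^{1/2}\log^2t)$. In (4.8) take $da=\rho\,d\bar m^l$, and then $da=d\bar m^l$, for $l=1,\dots,d$. In both cases $h_s=O(\log s)$ by lemma 4.3. Lemmas 4.1 and 4.4(c) give

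$$\int_0^t\rho u_-\,d\bar m^T\approx-t\,\Pi_+B\Lambda,\qquad \int_0^tu_-\,d\bar m^T\approx-tW\,\Pi_+B\Lambda.$$

Apply the product rule to $uu^T$, and put $X=\int_0^tuu^Tds$. Each of the two cross terms is $\approx-tW\Pi_+\Sigma\Pi_+^T$, and the jump term is $\approx tW\Pi_+\Sigma\Pi_+^T$. Hence

$$AX+XA^T\approx tW\,\Pi_+\Sigma\Pi_+^T.$$

Since $T\Pi_+=T$, comparison with (2.8) gives $TXT^T\approx tWS$. So the vector $\Xi=\int_0^t\rho u_-\,d\nu$ satisfies

$$T\Xi\approx-tTB\Lambda e_i+tSS^{-1}TB\Lambda e_i=0.$$

Now $\Xi\in E_+$, $\Xi=O(t\log^2t)$ and $E_+\cap\ker T=Z(\zeta)$. Thus $\Xi\approx z$ for some $z\in Z(\zeta)$ with $z=O(t\log^2t)$. The contribution of $f^3$ is $\bar b^T\Xi$. By (4.7) and $t^{1/2}|\bar b|\le\kappa\theta$, it is at most $\kappa\theta\log^2t$ in absolute value. This proves (4.5). ∎

## 5. Existence of consistent estimators

We now show that the ambiguity in theorem 4.5 affects every estimator. In the first two lemmas $\gamma>0$.

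**5.1 Lemma.** *Let $\mathcal O$ be a nonempty open subset of $E_+$ that is invariant under all polynomials in $A$ that are invertible on $E_+$. Then $\mathbb P_{\mu,C}(\zeta\in\mathcal O)>0$.*

*Proof.* Some point of $\mathcal O$ has a nonzero component along $v$, and the spectral projection onto $v$ is a polynomial in $A$. So $\mathcal O$ contains points $z$ arbitrarily close to $v$.

The input $a(s)=e^{\gamma(s-t_0)}Cv$ steers $\dot x=Gx+Ba$ from $0$ to $v-e^{(G-\gamma I)t_0}v$ in time $t_0$. Take $t_0$ large and $z$ close to $v$. By controllability, a small change of $a$ on $[t_0-1,t_0]$ gives a positive input that steers to $z$.

For an integer $J$, consider the event that $|n^i_s-J\int_0^sa_i|\le2$ for all $i$ and all $s\le t_0$. It has positive probability by (2.3). On this event, integration by parts gives $|x_{t_0}-Jz|\le K$, with $K$ independent of $J$. By (4.4), with conditional probability at least $1/2$ we then have $|J^{-1}e^{Ft_0}\zeta-z|\le KJ^{-1/2}$. For large $J$ this puts $J^{-1}e^{Ft_0}\zeta$ in $\mathcal O$, and hence also $\zeta$. ∎

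**5.2 Lemma.** *The following holds $\mathbb P_{\mu,C}$-a.s. For every $K_0$ there is a $\kappa$ such that*

$$\Big|\log\frac{L_t(C-\Lambda B^TD)}{L_t(C)}-\frac t2\operatorname{tr}\Sigma D+\frac{y_t^TDy_t}{2W}\Big|\le\kappa$$

*for all integers $t\ge1$ and all solutions $D$ of $\mathrm{Ric}(A)$ that satisfy $|D|\le K_0$, $C-\Lambda B^TD\ge0$ entrywise, and $|Dy_s|\le K_0(1+s)$ on $[0,t]$.*

*Proof.* All bounds below are uniform in such $t$ and $D$. Put $z_s=B^TDy_{s-}$ and $\rho^i_s=\Lambda_ie^{\gamma s}/\lambda^i_s=W^{-1}+O(e^{-\epsilon s})$. The relative change of $\lambda^i$ is $\delta^i_s=-e^{-\gamma s/2}\rho^i_sz^i_s$. It is $O((1+s)e^{-\gamma s/2})$, and both intensities are at least $\mu_i$. So $1+\delta^i$ is bounded away from zero. By lemma 4.4(c), $\int_0^t|\delta^i|^3dn^i=O(1)$.

Up to $O(1)$, the log likelihood ratio is therefore the sum over $i$ of

$$\int_0^t\delta^idm^i-\tfrac12\int_0^t(\delta^i)^2dn^i=-\int_0^t\rho^iz^id\bar m^i-\tfrac12\int_0^t\rho^i\Lambda_i(z^i)^2ds-\tfrac12\int_0^te^{-\gamma s/2}(\rho^iz^i)^2d\bar m^i.$$

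We claim that replacing $\rho^i$ by $W^{-1}$ and dropping the last integral changes this by $O(1)$. For the Lebesgue integral this is clear. For the other two, note that on $(j,j+1]$

$$z_s=B^TDe^{A(s-j)}y_j+B^TD\xi_{s-}.$$

The first term is $O(j+1)$, because $z$ and $\xi$ are. Its components lie in a fixed finite-dimensional space of functions of $s-j$. Moreover $\rho^i_s-W^{-1}$ is the sum of the predictable term $\rho^i_s-\rho^i_j$ and the constant $\rho^i_j-W^{-1}$, both $O(e^{-\epsilon j})$. After multiplying out, lemma 4.3 applies to finitely many processes $H$, none of which depends on $D$. It bounds the error on $(j,j+1]$ by a polynomial in $j$ times $e^{-\epsilon j}$. These errors are summable, which proves the claim.

The log likelihood ratio thus equals

$$-\frac1{2W}\Big(2\int_0^ty_-^TDB\,d\bar m+\int_0^ty^TD\Sigma Dy\,ds\Big)+O(1).$$

By the product rule, (4.2), $\mathrm{Ric}(A)$ and lemma 4.4(c), the expression in brackets is $y_t^TDy_t-Wt\operatorname{tr}\Sigma D+O(1)$. ∎

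**5.3 Proposition.** *Let $C_1\ne C_2$ in $\mathcal C$ have a common mirror image. Assume that $C_2$ is an interior point of $\mathcal C$, and that either $C_1$ is also an interior point or $C_2\in\mathcal M(C_1)$. Fix $\mu$. Then there are probability measures $\pi_1,\pi_2$ on $\mathcal C$, carried by arbitrarily small neighbourhoods of $C_1,C_2$, whose mixtures $\mathbb Q_i=\int\mathbb P_{\mu,C}\,\pi_i(dC)$ satisfy*

$$\inf_{t\ge0}\ \inf_{H\in\mathcal F_t}\ \big(\mathbb Q_1(H^c)+\mathbb Q_2(H)\big)>0.\tag{5.1}$$

*If $C_2\in\mathcal M(C_1)$, then $\pi_1$ can be taken to be the point mass at $C_1$.*

*Proof.* By 3.3(ii) and (iii), the two matrices have the same $\gamma>0$, $v$, $\Lambda$ and $E_0$. Write the common mirror image as $C_i(w_i)=C_i-\Lambda B^TD_i$ for $i=1,2$. Let $A_i$ and $U_i$ be the matrix $A$ and the subspace $E_+$ belonging to $C_i$. By 3.3(iii), $w_1$ and $w_2$ generate the same cyclic subspace $Z$, and $Z\subset U_1\cap U_2$.

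*Step 1: a common description of $C_1$ and $C_2$.* Apply lemma 2.3 to $-A_1$ and the subspace $U_1+E_0$, and call the solution $D_0$. Put

$$C^\circ=C_1+\Lambda B^TD_0,\qquad A^\circ=A_1+\Sigma D_0.$$

These matrices serve only as an algebraic device. The matrix $A^\circ$ has no eigenvalue with negative real part. Its spectral decomposition is $\mathbb R^k=E_+^\circ\oplus E_0$, and we write $\Pi^\circ$ for the projection onto $E_+^\circ$.

For an $A^\circ$-invariant subspace $U'\subset E_+^\circ$, let $D[U']$ be the solution of $\mathrm{Ric}(A^\circ)$ with kernel $U'+E_0$, and put $C[U']=C^\circ-\Lambda B^TD[U']$. By lemma 2.3, the matrix $A^\circ-\Sigma D[U']$ has $U'$ and $E_0$ as its subspaces $E_+$ and $E_0$, and it agrees with $A^\circ$ on them.

The matrix $-D_0$ solves $\mathrm{Ric}(A_1)$. By (2.7), so does $D_1-D_2$. Again by (2.7), both $D_0$ and $D_0+D_1-D_2$ solve $\mathrm{Ric}(A^\circ)$. Their kernels are invariant and contain $E_0$. The uniqueness in lemma 2.3 therefore gives $C_i=C[U_i]$ for $i=1,2$.

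*Step 2: two families of parameters.* From now on cyclic subspaces refer to $A^\circ$. The minimal polynomial on $Z$ annihilates both $U_1$ and $U_2$. So $w_1$ is maximal in $U=U_1+U_2$, and $U=Z\oplus Y$ with $Y$ invariant. Then $U_i=Z\oplus Y_i$, where $Y_i=Y\cap U_i$. For $\eta\in Y$ define

$$U_{i,\eta}=Z(w_1+\eta)\oplus Y_i,\qquad C_{i,\eta}=C[U_{i,\eta}].$$

The projection along $Y$ commutes with $A^\circ$ and maps $Z(w_1+\eta)$ onto $Z$. It does so bijectively, since no cyclic subspace of $U$ has larger dimension than $Z$. Hence the sums are direct, $C_{i,\eta}$ is continuous in $\eta$, and the spectrum of $A^\circ$ on $U_{i,\eta}$ does not depend on $\eta$.

The generalized eigenspace for $\gamma/2$ is $\mathbb Rv$ in each $U_i$, hence also in $U$. So $v\in U_{i,\eta}$, and all $C_{i,\eta}$ have the same $\gamma,v,\Lambda$. Let $\tau_i$ be the trace of $A^\circ$ on $Y/Y_i$. Lemma 2.3 gives

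$$\tfrac12\operatorname{tr}\Sigma\big(D[U_{2,\eta'}]-D[U_{1,\eta}]\big)=\tau_2-\tau_1.\tag{5.2}$$

Let $\mathcal B_a$ be the open ball of radius $a$ about $0$ in $Y$. Let $\pi_i$ be the law of $C_{i,\eta}$ for $\eta$ uniform on $\mathcal B_\delta$. If $C_2\in\mathcal M(C_1)$, then $U_2=Z$ and $Y_1=Y$, so $C_{1,\eta}=C_1$ for all $\eta$. In either case, for small $\delta$ all these matrices lie in $\mathcal C$ and in the prescribed neighbourhoods.

The image of $e^{-A^\circ t}\mathcal B_a$ in $Y/Y_i$ has volume proportional to $e^{-\tau_it}$, and its diameter tends to zero. So, for fixed $a$ and $\eta_0\in Y$, the set

$$\mathcal B_\delta\cap(\eta_0+Y_i+e^{-A^\circ t}\mathcal B_a)\tag{5.3}$$

has volume at most $Ke^{-\tau_it}$, uniformly in $\eta_0$. If $|\eta_0|<\delta/2$ and $t$ is large, its volume is at least $ce^{-\tau_it}$.

*Step 3: a lower bound for $\bar L_t=\int_{\mathcal B_\delta}L_t(C_{2,\eta'})\,d\eta'$.* Let $\mathcal A$ be the algebra of polynomials in the restriction of $A^\circ$ to $U$. The map $g\mapsto gw_1$ is a linear bijection from $\mathcal A$ to $Z$. Hence

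$$\mathcal O=\{g(w_1+\eta_0):\ g\in\mathcal A\text{ invertible},\ \eta_0\in\mathcal B_{\delta/2}\}$$

is open in $U$. Fix $\eta\in\mathcal B_{\delta/2}$ and work under $\mathbb P_\eta=\mathbb P_{\mu,C_{1,\eta}}$. The set $\mathcal O\cap U_{1,\eta}$ contains $w_1+\eta$, so lemma 5.1 gives $\mathbb P_\eta(\zeta\in\mathcal O)>0$.

On this event write $\zeta=g(w_1+\eta_0)$. Let $\eta'$ lie in the set (5.3) with $i=2$ and $a=1$. Then $\zeta$ differs from an element of $U_{2,\eta'}$ by $ge^{-A^\circ t}b$, for some $b\in\mathcal B_1$. So for $s\le t$ the distance from $e^{A^\circ s}\zeta$ to $U_{2,\eta'}$ is at most $\kappa$.

Put $D=D[U_{2,\eta'}]-D[U_{1,\eta}]$. By (2.7) it solves the Riccati equation belonging to $C_{1,\eta}$. By lemma 4.4,

$$|Dy_s|\le\kappa(1+|r_s|)\quad(s\le t),\qquad y_t^TDy_t\le\kappa(1+|r_t|^2).$$

Apply lemma 5.2 and (5.2), and integrate over these $\eta'$. On $\{\zeta\in\mathcal O\}$ we obtain, for all large integers $t$,

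$$\bar L_t\ge e^{-\tau_1t}\exp\big(-\kappa(1+|r_t|^2)\big)\,L_t(C_{1,\eta}).\tag{5.4}$$

*Step 4: comparison of the mixtures.* For $M>0$ and $\eta\in\mathcal B_\delta$, let $\Omega_{t,\eta}\in\mathcal F_t$ be the event that both of the following hold:

(i) $L_t(C_{1,\eta})\le Me^{\tau_1t}\bar L_t$;

(ii) there are $g\in\mathcal A$ with $|g^{-1}|\le M$ and $z\in Y_1$ such that $|e^{A^\circ t}(g(w_1+\eta)+z)-\Pi^\circ y_t|\le M$.

Condition (ii) defines a σ-compact set of pairs $(\eta,y_t)$, so these events are jointly measurable.

Under $\mathbb P_\eta$ we have $\zeta\in U_{1,\eta}$ and $\Pi^\circ y_t=e^{A^\circ t}\zeta+\Pi^\circ r_t$. On $\{\zeta\in\mathcal O\}$ we can write $\zeta=g(w_1+\eta)+z$ with $g$ invertible and $z\in Y_1$. So (5.4) and the bound on $\mathbb E|r_t|^2$ give, for $|\eta|<\delta/2$ and along integer $t$,

$$\lim_{M\to\infty}\liminf_{t\to\infty}\mathbb P_\eta(\Omega_{t,\eta})\ge\mathbb P_\eta(\zeta\in\mathcal O)>0.$$

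By monotone convergence and Fatou's lemma, we can fix $M$ such that

$$\int_{\mathcal B_\delta}\mathbb P_\eta(\Omega_{t,\eta})\,d\eta\ge c\quad\text{for all large integers }t.\tag{5.5}$$

Now fix a path, and suppose that both $(\eta,g,z)$ and $(\tilde\eta,\tilde g,\tilde z)$ satisfy (ii). Subtracting and taking $Z$-components gives $|e^{A^\circ t}(g-\tilde g)w_1|\le K$. Since $g\mapsto|gw_1|$ is a norm on $\mathcal A$, the operator $e^{A^\circ t}(g-\tilde g)$ is bounded by a constant. The $Y$-components then give

$$|e^{A^\circ t}(g(\eta-\tilde\eta)+z-\tilde z)|\le K.$$

Applying $g^{-1}$ shows that $\eta-\tilde\eta\in Y_1+e^{-A^\circ t}\mathcal B_K$. By (5.3), the set of $\eta\in\mathcal B_\delta$ satisfying (ii) has volume at most $Ke^{-\tau_1t}$, with $K$ independent of the path and of $t$. Together with (i) this yields

$$\int_{\mathcal B_\delta}1_{\Omega_{t,\eta}}L_t(C_{1,\eta})\,d\eta\le K\bar L_t.$$

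Integrate this over $H\in\mathcal F_t$ with respect to the Poisson law. We get $\int\mathbb P_\eta(H\cap\Omega_{t,\eta})\,d\eta\le K\mathbb Q_2(H)$. By (5.5), $\mathbb Q_1(H^c)+\mathbb Q_2(H)\ge c$ for all large integers $t$. Since $\mathcal F_t$ increases with $t$, (5.1) follows. ∎

**5.4.** We can now prove the main result. An estimator is any family of $\mathcal F_t$-measurable random matrices.

**Theorem.** *Consider the model 2.1, and let $\Theta\subset\mathcal C$ be open in $\mathbb R^{d\times k}$. The following are equivalent.*

*(a) The sets $\mathcal M(C)$, $C\in\Theta$, are pairwise disjoint.*

*(b) There is a function $\Gamma$ such that $\Gamma(t,\hat C_t)\to C$, $\mathbb P_{\mu,C}$-a.s., for all $C\in\Theta$ and all $\mu\in(0,\infty)^d$. Here $\hat C_t$ is the output of algorithm 3.1.*

*(c) For some fixed $\mu$, there is an estimator that converges to $C$ in $\mathbb P_{\mu,C}$-probability for all $C\in\Theta$.*

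*Proof.* Assume (a). Consider the set of pairs $(C,C')$ with $C\in\mathcal C$ and $C'\in\mathcal M(C)$. By lemma 2.3, it is defined by polynomial equations and inequalities with quantifiers over real variables. By the Tarski–Seidenberg theorem it is semialgebraic, hence σ-compact. So the pairs with $C\in\Theta$ form an increasing union of compact sets $\mathcal K_1\subset\mathcal K_2\subset\cdots$.

At time $t$, take the first $\mathcal K_J$ that contains a pair with $|C'-\hat C_t|\le t^{-1/3}$. Let $\Gamma(t,\hat C_t)$ be the first component of the lexicographically least such pair in it, or $0$ if there is no such $J$. The true pair $(C,C^\sharp)$ lies in some $\mathcal K_J$. By theorem 4.5, the selected pairs eventually lie in that same set, and their second components tend to $C^\sharp$. By compactness and (a), their first components tend to $C$. This proves (b).

Clearly (b) implies (c).

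Finally, suppose that (c) holds and that $C_1\ne C_2$ in $\Theta$ share a mirror image. Apply proposition 5.3 with neighbourhoods inside $\Theta$ of radius less than $|C_1-C_2|/3$. Let $H_t$ be the event that the estimator is closer to $C_1$ than to $C_2$. Dominated convergence gives $\mathbb Q_1(H_t^c)+\mathbb Q_2(H_t)\to0$, which contradicts (5.1). ∎

**5.5 Corollary.** *(a) If $d=1$, algorithm 3.1 is strongly consistent for every $C\in\mathcal C$, for any filter $(G,B)$ as in 2.1.*

*(b) Let $\beta_1,\dots,\beta_d>0$ be known, and let*

$$\lambda^i_t=\mu_i+\sum_jC_{ij}\int_0^{t-}e^{-\beta_j(t-s)}dn^j_s,\qquad C\in(0,\infty)^{d\times d}.$$

*For $d\le2$, algorithm 3.1 is strongly consistent for all $C$. For $d\ge3$, no estimator is consistent in probability for all $C$, even if $\mu$ is known.*

*Proof.* (a) Controllability with one input forces every eigenvalue of $F$ to have geometric multiplicity one.

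(b) Here $B=I$ and $G=-\operatorname{diag}(\beta_j)$. If $d\le2$, all eigenvalues of $F$ are simple, because $\gamma$ is. For $d\ge3$, fix any $\gamma>0$ and take

$$F=\sigma I+(\gamma-\sigma)\mathbf 1\mathbf 1^T/d,\qquad \gamma/2<\sigma<\gamma.\tag{5.6}$$

Then $C=F-G$ is not regular, and its entries are at least $(\gamma-\sigma)/d$. The matrix $\Lambda=\operatorname{diag}(\gamma+\beta_j)/d$ does not depend on $\sigma$, and (2.8) gives $D_N=(2\sigma-\gamma)T^T(T\Lambda T^T)^{-1}T$. So for $\sigma$ close to $\gamma/2$ every $C(w)$ has positive entries. It then belongs to both $\mathcal M(C)$ and $\mathcal M(C(w))$, and theorem 5.4 applies. ∎

**5.6 Examples.** Let $d=k=4$, $B=I$ and $G=-I$.

*(a) The interaction graph cannot be estimated.* Consider the ring

$$C=\begin{bmatrix}5&1&0&1\\1&5&1&0\\0&1&5&1\\1&0&1&5\end{bmatrix}.$$

The eigenvalues of $F$ are $6,4,4,2$. The mirror images are $C-\alpha\alpha^T$ with $\alpha=(\cos\vartheta,\sin\vartheta,-\cos\vartheta,-\sin\vartheta)^T$. For $\vartheta=\pi/4$ all entries are positive. By proposition 5.3, no test of $C_{13}=0$ against $C_{13}>0$ has error probabilities tending to zero at every point of $\mathcal C$.

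*(b) Estimation can fail locally.* Subtract $(2\sigma-\gamma)aa^T$ from the matrix (5.6), where $a\perp\mathbf 1$ is a unit vector and $\sigma$ is close to $\gamma/2$. This gives a positive parameter $C_a$. Its mirror images arise by subtracting from (5.6) instead $2\sigma-\gamma$ times the orthogonal projection onto $\{\mathbf 1,e\}^\perp$, where $e\ne0$ is orthogonal to $\mathbf 1$ and $a$. Any two vectors $a,a'$ admit a common $e$. Hence no neighbourhood of $C_a$, however small, admits a consistent estimator.

## 6. Remarks

**6.1.** If $\gamma>0$, the baseline $\mu$ cannot be estimated consistently. Two locally equivalent counting process laws are equivalent if $\sum_i\int_0^\infty(\sqrt{\lambda^i}-\sqrt{\lambda'^i})^2ds$ is a.s. finite under both [7, Ch. IV]. By lemma 4.4(c) this is so when only $\mu$ is changed. This is an instance of the dominated regressor discussed in [16, §5.1]. The obstruction of section 5 is of another kind: by lemma 4.2, any two given values of $C$ can be told apart. For the same reason, the openness assumption in theorem 5.4 cannot simply be dropped.

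**6.2.** The matrices that are not regular form a Lebesgue null set. However, symmetry produces repeated eigenvalues, and (5.6) with equal decay rates describes identical populations with uniform coupling.

**6.3.** The negative results carry over to every larger model, for instance one with unknown decay rates. The positive results have been proved only for a known filter and an irreducible closed loop. We do not claim that algorithm 3.1 is efficient, or that the logarithmic factor in theorem 4.5 is sharp.
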